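# Iterated Expected Gradient Outer Product Reparameterization Is Round-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers depend on the coordinates in which a problem is posed, and the expected gradient outer product (EGOP) has been proposed as a way to choose them. Existing guarantees for this choice require a nearly constant Hessian and do not compare it with the best possible coordinates. We make this comparison for all smooth strongly convex objectives. Suppose that $f$ has condition number $\kappa$, and that some unknown linear change of variables reduces it to $\chi$. We show that $J$ rounds of EGOP estimation and rescaling, each using about $d$ gradients, achieve condition number $\chi^3\kappa^{1/2^J}$ up to logarithmic factors. The bound is global, dimension-free and needs no bound on third derivatives. We then prove that no algorithm using $J$ batches of first-order queries achieves a better exponent of $\kappa$, even when $\chi=2$. For such objectives, the number of rounds needed to make constant progress with $N$ queries is $\log_2\log_N\kappa$ up to an additive constant. Our upper bound extends to diagonal, block and Kronecker reparameterizations. In particular, about $\log d\cdot\log\log\kappa$ gradients suffice to find per-coordinate learning rates whose condition number is polynomial in the best possible.

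## 1 Introduction

Adagrad and Adam give each coordinate its own learning rate. This helps when the directions of high and low curvature are aligned with the axes. Shampoo, SOAP and the EGOP reparameterization of DePavia et al. [1] therefore use second moments of gradients to choose new axes [2, 3, 4].

The theory behind this choice is limited. DePavia et al. show that the EGOP eigenbasis improves the constant in an $O(1/T)$ bound for Adagrad, provided that the Hessian varies very little. The resulting bound is still no better than that of gradient descent. They leave open whether re-estimating the EGOP gives stronger guarantees, and how the benefit of reparameterization trades off against its cost. We address both through the following question:

> ***How close to the best coordinates can one get from a given number of batches of gradients, and does the EGOP get that close?***

The answer is a square-root law. Each EGOP estimate takes the square root of the removable part of the condition number, and in the worst case no other use of the batch does better.

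**Contributions.** **(1)** We prove that $J$ rounds of EGOP reparameterization reduce the dependence on $\kappa$ to $\kappa^{1/2^J}$ (Section 3). **(2)** We prove a matching lower bound for all randomized first-order algorithms. It applies both to finding coordinates and to minimization itself, and it determines the number of rounds up to an additive constant (Section 4). **(3)** We deduce that the original one-shot procedure of [1] has the best possible exponent, $1/2$, among one-shot methods. **(4)** We extend the upper bound to structured reparameterizations and stochastic gradients (Section 5).

### 1.1 Related Work

**Change of basis for adaptive algorithms.** General analyses of matrix-preconditioned methods give rates in terms of traces of curvature bounds [5, 6]. These rates are polynomial in the original conditioning. A recent analysis of SOAP holds for arbitrary orthogonal rotations [7], so it does not single out the gradient eigenbasis.

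**Competing with the best preconditioner.** Multidimensional backtracking comes within a factor $O(\sqrt d)$ of the best diagonal rate, using $O(d\log\kappa)$ backtracking steps [8]. Online scaling attains the best preconditioned rate asymptotically, after a transient polynomial in $\kappa$ [9]. Bounds for quasi-Newton and cutting-plane methods involve $d\log\kappa$ [10, 11]. Our overhead is doubly logarithmic in $\kappa$, and in the diagonal case it is also logarithmic in $d$. We pay for this with a larger power of $\chi$.

**Related iterations.** The update we analyze has precedents. One round gives the preconditioner of Li [12]. Its repetition is essentially the unregularized covariance update of batch-and-match variational inference, which was analyzed for Gaussian targets [13]. Hird et al. [14] study learning gradient-covariance preconditioners for sampling. Repeated square roots also appear in matrix equilibration [15] and in tomography of Gaussian quantum states [16]. To our knowledge, the guarantee for non-quadratic objectives and the matching lower bound are new. Our sampling argument uses the small-ball method [17].

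**Parallel lower bounds.** Hiding one random direction per round goes back to Nemirovski [18]; see also [19]. Those instances are not designed to be well conditioned in any coordinates. Ours are within a factor of two of a quadratic, and an exact quadratic can be learned in one round. We overcome this by combining round elimination [20] with a randomized version of the dyadic construction behind Whitney extension [21].

### 1.2 Notation

Norms are Euclidean or spectral unless marked otherwise. Logarithms are base 2, and $C$ denotes a sufficiently large universal constant that may change between occurrences. For $A\succ0$, let $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. For a strongly convex $f\in C^2(\mathbb R^d)$, let

$$\operatorname{cond}(f)=\frac{\sup_\theta\lambda_{\max}(\nabla^2f(\theta))}{\inf_\theta\lambda_{\min}(\nabla^2f(\theta))}.$$

We write $\theta^*$ for the minimizer and $f^*$ for the minimum. Throughout, $\kappa\ge4$ is an upper bound on $\operatorname{cond}(f)$.

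## 2 Iterated EGOP Reparameterization

The procedure of [1] samples gradients at isotropically distributed points and rotates to the eigenbasis of their second-moment matrix. Repeating it at the same center and scale gains nothing, because a rotation leaves an isotropic Gaussian unchanged. We therefore also rescale the new axes before sampling again.

**Algorithm 1 (Iterated EGOP).** The inputs are the number of rounds $J$, the sample size $M$, any center $\theta_c$ and any scale $c>0$. Set $S_0=I$. For $j=0,\dots,J-1$:

1. Draw $z_1,\dots,z_M\sim\mathcal N(0,I)$ independently.
2. Compute $g_i=\frac1{2c}S_j^\top\big[\nabla f(\theta_c+cS_jz_i)-\nabla f(\theta_c-cS_jz_i)\big]$.
3. Form the empirical EGOP $\hat P=\frac1M\sum_ig_ig_i^\top$.
4. Set $S_{j+1}=S_j\hat P^{-1/4}$.

Return $S_J$.

The center and scale may change between rounds. Symmetric differences remove the need to start near the minimizer.

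The output amounts to an orthonormal basis together with learning rates. If $S_JS_J^\top=VDV^\top$, then gradient descent on $f\circ S_J$ is gradient descent on $f\circ V$ with per-coordinate rates $D_{ii}$. For $J=1$, the matrix $V$ is the EGOP eigenbasis, and the rates are proportional to those that Adagrad's rule assigns to the sampled gradients.

## 3 Convergence Guarantees under Iterated EGOP Reparameterization

**Assumption 1.** The objective is in $C^2(\mathbb R^d)$, and there is an unknown $A\succ0$ with $A\preceq\nabla^2f(\theta)\preceq\chi A$ for all $\theta$.

This says exactly that $\operatorname{cond}(f\circ S)\le\chi$ for some invertible $S$. Every smooth strongly convex $C^2$ objective satisfies it with some $\chi\le\kappa$. For a loss $f(\theta)=h(X\theta)$ with $X$ of full column rank, one can take $\chi=\operatorname{cond}(h)$, however quickly the singular values of $X$ decay.

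**Theorem 1 (Square-root law).** *Under Assumption 1, if $M\ge C(d+\log(J/\delta))$, then with probability at least $1-\delta$,*

$$\operatorname{cond}(f\circ S_J)\le C\chi^3\,\kappa^{1/2^J}\log^2\!\big(2\chi\kappa^{1/2^J}\big).\tag{1}$$

The sample size does not depend on $\kappa$, $\chi$ or any eigengap. This agrees with the empirical observation in [1] that about $d$ samples suffice. The same argument covers their procedure without symmetrization.

**Corollary 2 (One-shot EGOP).** *Under Assumption 1, let $V\Lambda V^\top$ be the second-moment matrix of $M\ge C(d+\log(1/\delta))$ gradients at independent points from $\mathcal N(\theta_c,c^2I)$, where $\|\theta_c-\theta^*\|\le c$. With probability at least $1-\delta$,*

$$\operatorname{cond}(f\circ V\Lambda^{-1/4})\le C\chi^{5/2}\sqrt{d\kappa}\,\log(2d\chi\kappa).$$

Repeating the estimate removes $\kappa$ from the convergence rate.

**Corollary 3 (Convergence).** *Take $J=\lceil\log\log\kappa\rceil$ and put $\tilde\kappa=\chi^3\log^2(2\chi)$. On the event (1), suitably tuned Adagrad on $f\circ S_J$ reduces the optimality gap by a factor $\varepsilon$ in $O(\tilde\kappa\log(2/\varepsilon))$ steps, from any starting point. Accelerated gradient descent needs $O(\sqrt{\tilde\kappa}\log(2/\varepsilon))$ steps.*

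The next proposition gives one optional step after Algorithm 1 and one before it.

**Proposition 4.** *Suppose Assumption 1 holds.*

*(a) One batch of $Cd^2\chi^4\kappa^2$ gradients yields, with probability at least $0.99$, a matrix $S$ with $\frac2{3\chi}I\preceq\nabla^2(f\circ S)\preceq2\chi I$.*

*(b) A sequence of $d+1$ adaptive gradient queries yields $S$ with $\operatorname{cond}(f\circ S)\le ed\chi^{d+1}$.*

Applied after Algorithm 1 has made the condition number small, part (a) gives $3\chi^2$. Applied beforehand, part (b) shows that $O(d\log(2d\log 2\chi))$ gradients suffice, in exact arithmetic and for $\chi\le2^{2^d}$, to reach condition number $O(\tilde\kappa)$ with constant probability. This count does not depend on $\kappa$.

## 4 Optimality of EGOP Reparameterization

A *$(J,N,b)$-algorithm* makes at most $N$ queries in at most $J$ batches. Each batch may depend on earlier answers and on private randomness. Queries lie in

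$$\mathcal G=2^{-b}\mathbb Z^d\cap[-2^b,2^b]^d,$$

and each returns the exact value and gradient of $f$. Computation and memory are unrestricted. The algorithm outputs an invertible matrix $S$ and a point $\hat\theta\in\mathbb R^d$.

**Theorem 5 (Lower bound).** *Let $J\ge1$, $d\ge J+2$, $b\ge\log\kappa$ and $n=100Ndb$. For every $(J,N,b)$-algorithm there is an $f\in C^\infty(\mathbb R^d)$ with $\operatorname{cond}(f)\le\kappa$ that satisfies Assumption 1 with $\chi=2$, and for which, with probability at least $0.9$,*

$$\operatorname{cond}(f\circ S)\ge\frac{\kappa^{1/2^J}}{n^C}
\qquad\text{and}\qquad
\frac{f(0)-f(\hat\theta)}{f(0)-f^*}\le\frac{n^C}{\kappa^{1/2^J}}.$$

The exponent in Theorem 1 is therefore optimal for every $J$, as is the exponent in Corollary 2. The second inequality also applies to optimizers that never form a reparameterization.

**Corollary 6 (Round complexity).** *Suppose $d\ge\log\log\kappa+2$, $(d\log\kappa)^C\le N\le\kappa$ and $C\log\kappa\le b\le N$. Consider objectives with $\operatorname{cond}(f)\le\kappa$ and $\chi=2$. Let $J^*$ be the least $J$ for which some $(J,N,b)$-algorithm closes $1/12$ of the gap $f(0)-f^*$ with probability at least $2/3$ on every such objective. Then*

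$$J^*=\log_2\log_N\kappa\pm O(1).$$

*Algorithm 1, followed by Proposition 4(a) and one gradient step, attains this bound.*

Some polynomial loss in $\chi$ is also unavoidable for the global condition number. Take $f(\theta)=\phi(\theta_1)+\psi(\theta_2)$, where $\phi''$ has range $[1,\chi]$, $\psi''$ has range $[1/\chi,1]$, and both functions equal $t^2/2$ on $[-2^b,2^b]$. No query distinguishes $f$ from the function with its coordinates swapped. With $W=(SS^\top)^{-1}$, their reparameterized condition numbers are at least $\chi^2W_{22}/W_{11}$ and $\chi^2W_{11}/W_{22}$. One of these is at least $\chi^2$, which matches Proposition 4(a) up to a constant.

## 5 Guarantees for Scalable Variants

Dense reparameterizations are too expensive for large models. DePavia et al. use block-diagonal matrices and share one block across the filters of a layer. Shampoo and SOAP use Kronecker products. In each case, the corresponding iteration competes with the best reparameterization of the same form.

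Partition the coordinates into groups of size at most $p$, and allow groups of equal size to be tied. Call a matrix *structured* if it is block diagonal with equal blocks on tied groups. The *block version* of Algorithm 1 discards the off-diagonal blocks of $\hat P$ and averages its tied blocks.

For $d=d_1d_2$, the *Kronecker version* reshapes $g_i$ into $G_i\in\mathbb R^{d_1\times d_2}$ and sets

$$P_L=\tfrac1M\textstyle\sum_iG_iG_i^\top,\qquad P_R=\tfrac1M\sum_iG_i^\top G_i,\qquad S_{j+1}=S_j\big(P_L^{-1/4}\otimes P_R^{-1/4}\big).$$

**Theorem 7.** *Under Assumption 1, each statement below holds with probability at least $1-\delta$.*

*(a) If $A$ is structured and $M\ge C(p+\log(dJ/\delta))$, the block version satisfies (1).*

*(b) If $A=A_L\otimes A_R$ and $M\ge C(d_1+d_2+\log(J/\delta))$, the Kronecker version satisfies*

$$\operatorname{cond}(f\circ S_J)\le C\chi^5\sqrt d\,\kappa^{1/2^J}\log^4\!\big(2\chi d\kappa^{1/2^J}\big).$$

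For $p=1$, $\chi$ is the condition number under the best per-coordinate learning rates. Part (a) and acceleration then reach relative accuracy $\varepsilon$, with constant probability, using

$$O\big(\log(d\log\kappa)\,\log\log\kappa+\chi^{3/2}\log(2\chi)\log(2/\varepsilon)\big)$$

gradients and $O(d)$ stored numbers.

The law also holds for stochastic gradients, with a prefactor that depends on the dimension.

**Proposition 8.** *Let $f=\mathbb Ef_\xi$ satisfy Assumption 1. Suppose that $0\preceq A_\xi\preceq\nabla^2f_\xi\preceq\chi A_\xi$, that $\mathbb EA_\xi=A$, and that $\mathbb E(v^\top A_\xi v)^2\le\beta(v^\top Av)^2$ for all $v$. Compute each $g_i$ from one fresh sample $f_\xi$. If $M\ge C\beta^2(d+\log(J/\delta))$, then with probability at least $1-\delta$,*

$$\operatorname{cond}(f\circ S_J)\le C\chi\gamma^2\kappa^{1/2^J}\log^2\!\big(2\gamma\kappa^{1/2^J}\big),\qquad\gamma=C\chi\beta d\sqrt{J/\delta}.$$

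For example, single-sample losses $\ell(\langle a,\theta\rangle,y)$ with $1\le\ell''\le\chi$ and centered Gaussian features satisfy these conditions with $\beta=3$.

## 6 Conclusions and Limitations

Re-estimating the EGOP gives a provable improvement when each estimate is sampled in the coordinates produced by the previous one. The resulting dependence on the number of batches is optimal.

Our results concern strongly convex objectives, and we report no experiments. The lower bound loses a polynomial factor in $Ndb$, so it is informative only for large $\kappa$. It also counts every sequential query as a round, including optimizer steps taken between EGOP estimates. Proposition 4(b) shows that sequential queries cannot simply be made free. Finally, we do not know whether the factor $\chi^3$ in (1) can be reduced to $\chi^2$ without additional samples.

## A Proofs

We use three standard facts [22, 23].

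- **(F1)** If $u$ is $\sigma$-Lipschitz and $z$ is standard Gaussian, then $\operatorname{Var}u(z)\le\sigma^2$ and $\mathbb Ee^{t(u-\mathbb Eu)}\le e^{t^2\sigma^2/2}$.
- **(F2)** Let $X_i\in\mathbb R^p$ be i.i.d. with $\mathbb Ee^{\langle w,X_i\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. If $M\ge p+\log(1/\delta)$, then $\|\frac1M\sum_iX_iX_i^\top\|\le C\sigma^2$ with probability at least $1-\delta$.
- **(F3)** With probability at least $1-\delta$, a sample of $M\ge C\alpha^{-2}(p+\log(1/\delta))$ i.i.d. points in $\mathbb R^p$ estimates the probabilities of all half-spaces to within $\alpha$.

### A.1 Proofs from Section 3

**Helper lemmas.** Call a symmetric matrix $P$ a *$\gamma$-fit* for $A\succ0$ if, for some $\alpha>0$ and all $v\ne0$,

$$\frac{(v^\top Av)^2}{\|v\|^2}\ \le\ \alpha\,v^\top Pv\ \le\ \gamma^2\|A\|\,v^\top Av.\tag{2}$$

This property is unchanged when $P$ or $A$ is multiplied by a positive scalar. The matrices need not commute.

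**Lemma 9.** *If $P$ is a $\gamma$-fit for $A$ and $\operatorname{cond}(A)\le k$, then*

$$\operatorname{cond}(P^{-1/4}AP^{-1/4})\le2\gamma\sqrt k\,\log(2\gamma k).$$

*Proof.* Rescale so that $\alpha=1$. Then $P\preceq\gamma^2\|A\|A\preceq\gamma^2kA^2$. The matrix square root is operator monotone, so $P^{1/2}\preceq\gamma\sqrt k\,A$.

By (2), the eigenvalues of $P^{1/2}$ lie in $[\lambda_{\min}(A),\gamma\|A\|]$. Cover this interval by $m\le\log(2\gamma k)$ disjoint intervals of the form $[a,2a)$. Decompose $v=\sum_iv_i$ along the corresponding spectral subspaces. The triangle inequality in the $A$-norm, Cauchy–Schwarz and (2) give

$$v^\top Av\le m\sum_iv_i^\top Av_i\le m\sum_i\|v_i\|\sqrt{v_i^\top Pv_i}\le2m\sum_iv_i^\top P^{1/2}v_i=2m\,v^\top P^{1/2}v.$$

Thus $(\gamma\sqrt k)^{-1}I\preceq P^{-1/4}AP^{-1/4}\preceq2mI$. ∎

**Lemma 10.** *Let $\gamma,t\ge1$. If $k_0\le\gamma^2t$ and $k_{j+1}\le2\gamma\sqrt{k_j}\log(2\gamma k_j)$, with all $k_j\ge1$, then*

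$$k_j\le2^{16}\gamma^2t^{1/2^j}\log^2(2\gamma t^{1/2^j}).$$

*Proof.* Put $t_j=t^{1/2^j}$ and $\ell_j=\log(2\gamma t_j)$, so that $1\le\ell_j\le2\ell_{j+1}$. The claim holds at $j=0$. If it holds at $j$, then $\log(2\gamma k_j)\le16+3\ell_j+2\log\ell_j\le21\ell_j$. Hence

$$k_{j+1}\le42\cdot2^8\gamma^2t_{j+1}\ell_j^2\le168\cdot2^8\gamma^2t_{j+1}\ell_{j+1}^2.\qquad∎$$

**Lemma 11.** *Under Assumption 1, let $\hat P$ be the matrix from the first round of Algorithm 1. Fix a subspace $E$ of dimension $p$. If $M\ge C(p+\log(1/\delta))$, then with probability at least $1-\delta$, inequality (2) holds for all nonzero $v\in E$, with $P=\hat P$, $\alpha=16$ and $\gamma=C\chi$.*

*Proof.* Let $g(z)$ be the symmetric difference in step 2, and put $u(z)=\langle v,g(z)\rangle$. Then $\nabla u(z)=H(z)v$, where $H(z)$ is the average of two Hessians of $f$. In particular, $A\preceq H(z)\preceq\chi A$.

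For the lower bound, put $a=v^\top Av/\|v\|$. The derivative of $u$ in the direction $v/\|v\|$ is at least $a$ everywhere. On each line in this direction, the set $\{|u|<a/2\}$ therefore has length at most one. It follows that $\Pr[|u|<a/2]\le(2\pi)^{-1/2}<0.4$.

So one of the half-spaces $\{\pm\langle v,g\rangle\ge a/2\}$ has probability at least $0.3$. Apply (F3) to the projections of the $g_i$ onto $E$. Simultaneously for all $v\in E$, that half-space contains at least a quarter of the samples. Hence $v^\top\hat Pv\ge a^2/16$.

For the upper bound, $u$ is odd and so has mean zero. Moreover,

$$\|\nabla u\|^2\le\|H\|\,v^\top Hv\le\chi^2\|A\|\,v^\top Av.\tag{3}$$

Let $A_E$ be the compression of $A$ to $E$, and let $g_E$ be the projection of $g$. By (F1), the vector $A_E^{-1/2}g_E$ satisfies the hypothesis of (F2) with $\sigma^2=\chi^2\|A\|$. This gives the upper bound. ∎

**Proof of Theorem 1.** Conditionally on earlier rounds, round $j$ is a first round for the function $x\mapsto f(\theta_c+S_jx)$. This function satisfies Assumption 1 with $A_j=S_j^\top AS_j$, and $A_{j+1}=\hat P^{-1/4}A_j\hat P^{-1/4}$.

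By Lemma 11 and a union bound, every round produces a $C\chi$-fit. Also $\operatorname{cond}(A_0)\le\chi\kappa$. Apply Lemmas 9 and 10 with $t=\kappa$, and use $\operatorname{cond}(f\circ S_J)\le\chi\operatorname{cond}(A_J)$. ∎

**Proof of Corollary 2.** Take $g(z)=\nabla f(\theta_c+cz)/c$. The lower bound in Lemma 11 did not use symmetry, and its upper bound applies to $g-\mathbb Eg$. We have $\nabla f(\theta)=H(\theta-\theta^*)$ for an averaged Hessian $H$, so (3) gives

$$\langle v,\mathbb Eg\rangle^2\le\chi^2\|A\|\,v^\top Av\cdot\mathbb E\|\theta-\theta^*\|^2/c^2\le(d+1)\chi^2\|A\|\,v^\top Av.$$

The second-moment matrix is therefore a $C\chi\sqrt d$-fit. Apply Lemma 9 with $k=\chi\kappa$. ∎

**Proof of Corollary 3.** Since $\kappa^{1/2^J}\le2$, the function $\tilde f=f\circ S_J$ is $L$-smooth and $\mu$-strongly convex with $L/\mu=O(\tilde\kappa)$. The accelerated rate is then standard.

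Let $\Delta$ be the initial gap. Run Adagrad with step size $\eta\ge\sqrt{\Delta/L}$ and diagonal preconditioner $H_t$ with entries $h_t(i)=(\eta^2L^2+\sum_{s\le t}g_s(i)^2)^{1/2}$. Because $H_t\succeq\eta LI$, each step decreases $\tilde f$ by at least $\frac\eta2g_t^\top H_t^{-1}g_t$. Summing $h_t(i)-h_{t-1}(i)\le g_t(i)^2/h_t(i)$ then gives $h_t(i)\le\eta L+2\Delta/\eta\le3\eta L$. Each step thus decreases $\tilde f$ by at least $\|g_t\|^2/(6L)$, which is at least a fraction $\mu/(3L)$ of the gap. ∎

**Proof of Proposition 4.** (a) Let $\hat H$ be the symmetric part of $\frac1M\sum_ig_iz_i^\top$. Gaussian integration by parts gives $\mathbb E\hat H=\bar H:=\mathbb EH(z)$. Since $\|g(z)\|\le\chi\|A\|\|z\|$,

$$\mathbb E\|\hat H-\bar H\|_F^2\le3d^2\chi^2\|A\|^2/M.$$

We have $\operatorname{cond}(A)\le\chi\kappa$, so Markov's inequality gives $\|\hat H-\bar H\|\le\lambda_{\min}(A)/4$ with probability at least $0.99$. Even twice this error implies $\frac12\bar H\preceq\hat H\preceq\frac32\bar H$. As $\bar H/\chi\preceq\nabla^2f\preceq\chi\bar H$, the matrix $S=\hat H^{-1/2}$ has the claimed property.

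(b) For $i=1,\dots,d$, choose $s_i\ne0$ orthogonal to $y_1,\dots,y_{i-1}$, and put $y_i=\nabla f(s_i)-\nabla f(0)$. Divide both vectors by $\langle s_i,y_i\rangle^{1/2}$. Since $y_i=H_is_i$ for an averaged Hessian $H_i$, we have $s_i^\top As_i\le1$ and $y_i^\top A^{-1}y_i\le\chi$.

Let $S$ and $Y$ have these vectors as columns. Then $Y^\top S$ is triangular with unit diagonal, so Hadamard's inequality gives

$$\det(S^\top AS)=1/\det(Y^\top A^{-1}Y)\ge\chi^{-d}.$$

The trace of $S^\top AS$ is at most $d$. By AM–GM, the product of its largest $d-1$ eigenvalues is at most $e$. Hence $\operatorname{cond}(S^\top AS)\le ed\chi^d$. ∎

### A.2 Proofs from Section 4

The hard objective is a quadratic with rapidly decreasing eigenvalues, plus one random perturbation for each of its top $J$ eigendirections. On any batch chosen before such a direction is known, the corresponding perturbation hides all smaller eigenvalues.

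We repeatedly use the following estimate. If $v$ is uniform on the unit sphere of a subspace of dimension between $2$ and $d$, and $h$ lies in that subspace, then

$$\Pr\big[|\langle v,h\rangle|<t\|h\|\big]\le t\sqrt d.\tag{4}$$

**A random perturbation.** Consider the nested dyadic partitions of $\mathbb R^d$ into cubes with sides $2^{-n},\dots,2^n$. Translate all of them by one uniform random vector in $[0,2^n)^d$.

Let $\psi$ be a product of one-dimensional smooth cutoffs, supported in $(0,1)^d$ and equal to one on $[n^{-4},1-n^{-4}]^d$. Choose it with first partial derivatives $O(n^4)$ and second partial derivatives $O(n^8)$. For a cube $Q=q+r[0,1)^d$, define

$$\phi_Q(u)=r^2\psi(w)\big(\alpha_Q+\langle\beta_Q,w\rangle\big),\qquad w=(u-q)/r.$$

The coefficients $(\alpha_Q,\beta_Q)$ are independent and uniform on $[-1,1]^{d+1}$, and $\omega$ denotes their collection. The *core* of $Q$ is the set where $w\in[n^{-4},1-n^{-4}]^d$. On the core, $\phi_Q$ is affine.

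Let $\Phi[\omega]$ be $\sum_Q\phi_Q$ minus its tangent affine function at the origin. At any point, only one cube of each size contributes. Hence $\|\nabla^2\Phi\|=O(n\cdot d^2n^8)\le n^{C_1}$ for a universal constant $C_1$.

**The hard objective.** Put

$$\tau=n^{-C_1-1},\qquad\Gamma=2n^8/\tau,\qquad\lambda_j=\kappa^{1/2^{j-1}}/\Gamma^2.$$

Then $\lambda_{j+1}=\sqrt{\lambda_j}/\Gamma$. We may assume $\lambda_{J+1}\ge1$, since otherwise Theorem 5 is trivial.

Draw a uniformly random orthonormal frame $v_1,\dots,v_{J+2}$ and independent copies $\Phi_1,\dots,\Phi_J$ of the perturbation. Let $\Pi_j$ be the projection onto $\{v_1,\dots,v_j\}^\perp$, with $\Pi_0=I$, and put $B_j=\sqrt{\lambda_j}\,v_jv_j^\top+\Pi_j$. With $\Phi_{J+1}=0$, define

$$s_j(x)=\tfrac12\lambda_j\langle v_j,x\rangle^2+\tau\Phi_j(B_jx),\qquad
f(x)=\tfrac12\|x\|^2-\langle e_1,x\rangle+\sum_{j=1}^{J+1}s_j(x).$$

Let $\bar A=I+\sum_{j\le J+1}\lambda_jv_jv_j^\top$. Since $B_j^2\preceq\bar A$ and $\tau\|\nabla^2\Phi_j\|\le1/n\le1/(3J)$,

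$$\tfrac23\bar A\preceq\nabla^2f\preceq\tfrac43\bar A.\tag{5}$$

So Assumption 1 holds with $\chi=2$, and $\operatorname{cond}(f)\le2(1+\lambda_1)\le\kappa$.

Write $T_j=\sum_{i>j}s_i$. This tail depends only on $\Pi_jx$, so $T_j(x)=T_j(B_jx)$. Its value and gradient vanish at the origin, and $\|\nabla^2T_j\|\le2\lambda_{j+1}$.

**Lemma 12 (One batch cannot see the tail).** *Let $1\le j\le J$. Let $\mathcal X\subset\mathcal G$ contain at most $N$ points, chosen using only $v_1,\dots,v_{j-1}$ and independent randomness. There is an event of probability at least $1-3n^{-2}$, determined by $\mathcal X$, $v_1,\dots,v_j$ and the translation in $\Phi_j$, on which the following holds.*

*There is a coefficient vector $\Delta$ with $\|\Delta\|_1\le n^{-2}$ such that, for every $\omega$, the functions $s_j[\omega+\Delta]$ and $s_j[\omega]+T_j$ have the same values and gradients on $\mathcal X$. The vector $\Delta$ can be computed from the data above and the values and gradients of $T_j$ on $\mathcal X$.*

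*Proof.* Add the origin to $\mathcal X$ and let $\mathcal U=B_j\mathcal X$. We require three events.

1. Every difference $h$ of points in $\mathcal X$ satisfies $|\langle v_j,h\rangle|\ge n^{-4}\|\Pi_{j-1}h\|$. By (4), this fails with probability at most $(N+1)^2\sqrt d\,n^{-4}\le n^{-2}$.
2. Every nonzero difference $h$ of points in $\mathcal G$ satisfies $|\langle v_j,h\rangle|>\sqrt d\,2^{-n}$. There are at most $2^{5bd}$ such differences, each of length at least $2^{-b}$. By (4), this fails with probability at most $d2^{6bd-n}\le n^{-2}$.
3. Each point of $\mathcal U$ lies in the core of every cube containing it. This fails with probability at most $(N+1)(2n+1)\cdot2dn^{-4}\le n^{-2}$.

By the second event, a smallest cube contains at most one point of $\mathcal U$. All points of $\mathcal U$ have norm at most $2^{2b}\sqrt d<n^{-4}2^n$. By the third event, they therefore lie in the same largest cube as the origin.

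For $u,u'\in\mathcal U$, the first event gives

$$\|\Pi_j(u-u')\|\le n^4\lambda_j^{-1/2}\|u-u'\|.$$

Let $\ell_u$ be the tangent affine function of $T_j$ at $u$, and put $\zeta=2\lambda_{j+1}n^4\lambda_j^{-1/2}=\tau n^{-4}$. Since $T_j$ depends only on the projection by $\Pi_j$,

$$\|\nabla\ell_u-\nabla\ell_{u'}\|\le\zeta\|u-u'\|,\qquad|\ell_u(u)-\ell_{u'}(u)|\le\zeta\|u-u'\|^2.\tag{6}$$

In each cube $Q$ that meets $\mathcal U$, choose a representative $u_Q\in\mathcal U\cap Q$, taking the origin for the largest cube. Consider any other such cube, with side $r$ and parent $Q^+$. The two representatives are at distance at most $2r\sqrt d$. By (6), the affine function $\ell_{u_Q}-\ell_{u_{Q^+}}$ has gradient norm at most $2\zeta r\sqrt d$, and its absolute value at the corner $q$ is at most $6\zeta r^2d$. It can therefore be written as

$$\tau r^2\big(\Delta\alpha_Q+\langle\Delta\beta_Q,w\rangle\big),\qquad|\Delta\alpha_Q|+\|\Delta\beta_Q\|_1\le8dn^{-4}.$$

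Set all other entries of $\Delta$ to zero. At most $2n(N+1)$ cubes are affected, so $\|\Delta\|_1\le n^{-2}$.

For $u\in\mathcal U$, the affine functions attached to the cubes containing $u$ telescope to $\ell_u-\ell_0=\ell_u$. The point $u$ lies in all their cores. Adding $\Delta$ thus changes the value and gradient of $\tau\sum_Q\phi_Q$ at $u$ by exactly those of $T_j$. At the origin this change is zero, so the subtracted tangent function is unchanged. Composing with $B_j$ proves the lemma. ∎

**Lemma 13 (Round elimination).** *For $0\le j\le J$ there is an algorithm $\mathcal A_j$ that is given $v_1,\dots,v_j$ and makes at most $N$ queries in $\mathcal G$ to $T_j$, in $J-j$ batches. The joint law of the frame and its output is within total variation distance $4jn^{-2}$ of the corresponding law for the original algorithm.*

*Proof.* The original algorithm gives $\mathcal A_0$, because $f-T_0$ is known. Given $\mathcal A_{j-1}$, which queries $T_{j-1}=s_j+T_j$, define $\mathcal A_j$ as follows.

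It draws a translation and coefficients $\omega'$ for $\Phi_j$. It runs $\mathcal A_{j-1}$ and answers the first batch $\mathcal X$ using $s_j[\omega']$, without querying its own oracle. If this was the last batch, it returns the resulting output.

Otherwise, it obtains the second batch and submits the first two batches together to $T_j$. It computes $\Delta$ from Lemma 12, taking $\Delta=0$ outside the event of that lemma. It answers the second and all later batches using $s_j[\omega'-\Delta]+T_j$. This saves one round and does not increase the number of queries.

Condition on the frame, the tail $T_j$, the translation and the randomness of $\mathcal A_{j-1}$. Then $\mathcal X$ and $\Delta$ are fixed. On the event of Lemma 12, all simulated answers, including the first batch, are the true answers for the coefficients $\omega'-\Delta$. The law of these coefficients is within total variation distance $\|\Delta\|_1\le n^{-2}$ of the uniform law. Adding the probability that the event fails gives an error of at most $4n^{-2}$. ∎

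**Proof of Theorem 5.** The algorithm $\mathcal A_J$ makes no queries. Given $v_1,\dots,v_J$ and its output, each of $v_{J+1}$ and $v_{J+2}$ is therefore uniform on the unit sphere of the range of $\Pi_J$.

Put $W=(SS^\top)^{-1}$, and let $e$ be a top unit eigenvector of the compression of $W$ to that range. Let $\rho=1/(2500d)$. By (4), with probability at least $0.94$,

$$\langle e,v_{J+2}\rangle^2\ge\rho,\qquad\langle v_{J+1},\hat\theta\rangle^2\ge\rho\|\Pi_J\hat\theta\|^2,\qquad\langle e_1,v_{J+2}\rangle^2\ge\rho.\tag{7}$$

This event depends only on the frame and the output. By Lemma 13, it has probability at least $0.9$ for the original algorithm.

The first inequality in (7) gives $v_{J+2}^\top Wv_{J+2}\ge\rho\,v_{J+1}^\top Wv_{J+1}$. Compare the Rayleigh quotients of $S^\top\nabla^2f\,S$ at $S^{-1}v_{J+1}$ and $S^{-1}v_{J+2}$. By (5),

$$\operatorname{cond}(f\circ S)\ge\rho\lambda_{J+1}/2.$$

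The second inequality in (7) gives $\hat\theta^\top\bar A\hat\theta\ge\rho\lambda_{J+1}\|\hat\theta\|^2$. Since $f(0)=0$ and $\nabla f(0)=-e_1$, (5) implies

$$f(\hat\theta)\ge-\|\hat\theta\|+\tfrac13\rho\lambda_{J+1}\|\hat\theta\|^2\ge-\frac3{4\rho\lambda_{J+1}}.$$

Minimizing the quadratic upper bound from (5) along $v_{J+2}$, and using the third inequality in (7), gives $f^*\le-3\rho/8$. So the fraction of the gap closed is at most $2/(\rho^2\lambda_{J+1})$.

Finally, $\lambda_{J+1}=\kappa^{1/2^J}/\Gamma^2$ and $\Gamma=n^{O(1)}$. Averaging over the random objective yields a fixed $f$ with the stated properties. ∎

**Proof of Corollary 6.** For the lower bound, we may assume $J\le d-2$, since otherwise $J>\log\log\kappa$. We have $n\le N^4$, so Theorem 5 requires $\kappa^{1/2^J}\le12N^{4C}$. Hence $J\ge\log\log_N\kappa-O(1)$.

For the upper bound, run $\lceil\log(10\log_N\kappa)\rceil$ rounds of Algorithm 1 with $\delta=0.01$. The condition number becomes $O(N^{1/10}\log^2N)$. Apply Proposition 4(a), querying $\nabla f(0)$ in the same batch. The total number of queries is at most $N$. The new Hessians lie between $I/3$ and $4I$, so one gradient step of size $1/4$ closes $1/12$ of the gap.

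It remains to place the queries in $\mathcal G$. Use $\theta_c=0$ and $c=1/\|S_j\|$. With probability at least $0.99$, all sampled $z_i$ have norm at most $N$, so the queries are in range.

Inductively, $\operatorname{cond}(A_j)=\kappa^{O(1)}$, and hence $\|S_j\|^2\|S_j^{-1}\|^2\le\operatorname{cond}(A)\operatorname{cond}(A_j)=\kappa^{O(1)}$. Rounding the queries therefore changes each $g_i$ by at most

$$2\|A_j\|\,\|S_j\|\,\|S_j^{-1}\|\sqrt d\,2^{-b}\le\lambda_{\min}(A_j)/(8N).$$

This changes $\sqrt{v^\top\hat Pv}$ by at most $\lambda_{\min}(A_j)\|v\|/8$, so Lemma 11 persists with different constants. It changes $\hat H$ by at most $\lambda_{\min}(A_j)/8$, which the proof of Proposition 4(a) allows. ∎

### A.3 Proofs from Section 5

**Proof of Theorem 7.** (a) All $S_j$ and $A_j$ are structured. In each round, apply Lemma 11 to the coordinate subspace of every group, with failure probability $\delta/(dJ)$. Write $A$ for the current $A_j$ and $P$ for the structured version of $\hat P$.

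Tied groups have the same block of $A$, so averaging preserves (2) within each group. The upper inequality then adds over groups. For the lower inequality, decompose $v=\sum_iv_i$ by groups. Cauchy–Schwarz gives

$$v^\top Av=\sum_iv_i^\top Av_i\le4\sum_i\|v_i\|\sqrt{v_i^\top Pv_i}\le4\|v\|\sqrt{v^\top Pv}.$$

So $P$ is a $C\chi$-fit, and the proof of Theorem 1 applies.

(b) Every $A_j$ is a Kronecker product. Write the current one as $A_L\otimes A_R$, and let $(w_i)$ be an orthonormal eigenbasis of $A_R$. Then

$$v^\top P_Lv=\sum_i(v\otimes w_i)^\top\hat P(v\otimes w_i).$$

Apply Lemma 11 to each subspace $\mathbb R^{d_1}\otimes w_i$ and sum. This gives

$$\|A_R\|_F^2\frac{(v^\top A_Lv)^2}{\|v\|^2}\le16\,v^\top P_Lv\le C\chi^2\|A_R\|\operatorname{tr}(A_R)\,\|A_L\|\,v^\top A_Lv.$$

Since $\|A_R\|\operatorname{tr}A_R\le\sqrt{d_2}\,\|A_R\|_F^2$, the matrix $P_L$ is a $C\chi d_2^{1/4}$-fit for $A_L$. Likewise, $P_R$ is a $C\chi d_1^{1/4}$-fit for $A_R$. The stated sample size allows a union bound over all these subspaces and rounds.

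Apply Lemmas 9 and 10 to each factor. For $t$, use the larger of $1$ and the factor's initial condition number divided by $\chi$. The two values of $t$ have product at most $\kappa$. Multiplying the two bounds, and then multiplying by $\chi$, proves the claim. ∎

**Proof of Proposition 8.** The hypotheses are preserved by linear changes of variables. It therefore suffices to show that one round gives a $\gamma$-fit with probability at least $1-\delta/J$.

By the Paley–Zygmund inequality, $v^\top A_\xi v\ge\frac12v^\top Av$ with probability at least $1/(4\beta)$. Conditionally on such a $\xi$, the argument of Lemma 11 and the oddness of $g$ show that $\langle v,g\rangle\ge v^\top Av/(4\|v\|)$ with probability at least $0.3$. By (F3), at least a fraction $1/(16\beta)$ of the samples satisfy this inequality, simultaneously for all $v$. The lower bound in (2) follows with $\alpha=256\beta$.

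For the upper bound, (F1), (3) and Cauchy–Schwarz give

$$\mathbb E\langle v,g\rangle^2\le\chi^2\,\mathbb E\big[\operatorname{tr}(A_\xi)\,v^\top A_\xi v\big]\le\chi^2\beta\operatorname{tr}(A)\,v^\top Av.$$

Hence $\mathbb E\operatorname{tr}(A^{-1}\hat P)\le\chi^2\beta d^2\|A\|$. By Markov's inequality,

$$\hat P\preceq(2J/\delta)\,\chi^2\beta d^2\|A\|\,A$$

with probability at least $1-\delta/(2J)$. This establishes the fit, and Lemmas 9 and 10 complete the proof. ∎
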